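# On the Bayes risk of index policies without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit index policies in which, as with Gittins indices, the index of an arm is a function of that arm's history alone and involves neither the current round nor the horizon. Our main result gives the smallest Bayes risk that such a policy can guarantee at all large horizons. For exponential family arms and a regular product prior, it is $C_\Pi\,T/(\log T\cdot\log\log T\cdot\log\log\log T\cdots)^3$ with an explicit constant $C_\Pi$, whereas an index that is given the horizon achieves $O(\log^2T)$. Requiring subpolynomial regret in every bandit model multiplies the constant by exactly 8. We also determine the optimal order of the worst-case regret, and we show that the problem-dependent regret is at best a fractional iterate of the logarithm, whose order is the mass that some probability measure puts between the two largest means.

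## 1 Introduction

A stochastic bandit model consists of $K\ge2$ reward distributions, or arms, with unknown means $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$. In each round an agent draws one arm and receives a sample from it. Let $\mu^*$ be the largest mean and $N_a(T)$ the number of draws of arm $a$ in the first $T$ rounds. A strategy can be judged by its *regret* or, given a prior $\Pi$ on $\boldsymbol\mu$, by its *Bayes risk*:
$$
\mathrm R_{\boldsymbol\mu}(T)=\sum_{a=1}^K(\mu^*-\mu_a)\,\mathbb E_{\boldsymbol\mu}[N_a(T)],\qquad \mathcal R_\Pi(T)=\int \mathrm R_{\boldsymbol\mu}(T)\,d\Pi(\boldsymbol\mu).\tag{1}
$$
It is *uniformly efficient* if $\mathrm R_{\boldsymbol\mu}(T)=o(T^p)$ for all $\boldsymbol\mu$ and all $p>0$. The best regret of such strategies has order $\log T$ [13], and for regular priors the best Bayes risk has order $\log^2T$ [12, 10].

Both rates are attained by *index policies*, which give each arm a score and draw the arm with the highest one. Kaufmann [10] traces these policies back to Gittins [8]. She proves that three indices of Bayesian inspiration, Bayes-UCB, kl-UCB$^+$ and kl-UCB-H$^+$, have asymptotically optimal regret, and she examines their Bayes risk numerically. Like kl-UCB [5], these indices differ from that of Gittins in one respect: they contain the round $t$ or the horizon $T$. The discounted Gittins index sees only the history of its own arm, and stays fixed while that arm is idle. We call such an index *clock-free*.

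The Gittins policy itself settles on a suboptimal arm with positive probability [4]. A classical remedy is to perturb all indices afresh in every round [2]. Thompson Sampling does this and is asymptotically optimal [11], but idle arms are then no longer frozen. Gore and Kalyanakrishnan [9] recently studied the whole clock-free class, under the name of asynchronous local policies. They show that polylogarithmic regret on all instances is impossible, because the family of regret rates of such a policy has to be closed under composition. They also exhibit policies whose draw counts obey rates lying between the polylogarithmic and the polynomial ones.

Gittins indices were designed for a Bayesian criterion, so it is natural to ask: *how small can the Bayes risk of one clock-free index policy be, at all large horizons simultaneously?* To our knowledge this question has not been considered. One might expect a small risk. Subpolynomial regret is possible in each model, and for each fixed $T$ Lai's index [12], with exploration rate $\log(T/N_a(t))$, is clock-free and has risk $O(\log^2T)$ at that horizon.

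We prove that the answer is almost linear, and we find it exactly. Let
$$\Lambda(T)=\log T\cdot\log\log T\cdot\log\log\log T\cdots,$$
where the product runs over the iterated logarithms that exceed 1. For two Bernoulli arms with uniform priors, our main result (Theorem 6) reads
$$
\inf_{\text{clock-free}}\ \limsup_{T\to\infty}\ \frac{\Lambda(T)^3}{T}\,\mathcal R_\Pi(T)=\frac{81}{64}\,\zeta(3).
$$
Among uniformly efficient clock-free policies the value is $\frac{81}{8}\zeta(3)$. The theorem covers any number of arms, any one-parameter exponential family and non-identical priors. Its lower bound allows each arm to have its own randomized, history-dependent index. The same tools give the optimal order $T/\Lambda(T)$ of the worst-case regret, and turn the composition principle of [9] into an exact trade-off between bandit models.

Section 2 sets up the model and the tools. Section 3 presents an index called Staged Greedy and establishes the main theorem. Section 4 deals with frequentist regret. The more technical proofs are in the appendix.

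**Notation.** The successive rewards of arm $a$ are $Y_{a,1},Y_{a,2},\dots$, and $\hat\mu_{a,n}$ is the average of the first $n$, with $\hat\mu_{a,0}=0$. For an event concerning one arm, $\mathbb P_x$ is its probability when that arm has mean $x$. If the best arm is unique, $\mu^{**}$ is the second largest mean. The letter $c$ denotes positive constants that may change from line to line.

## 2 Exponential family bandits and clock-free indices

### 2.1 Arms and priors

The arms belong to a one-parameter canonical exponential family, parametrized by its mean, which ranges over an open interval $\mathrm J$. The Kullback–Leibler divergence between the distributions with means $x$ and $y$ is $d(x,y)$. Bayesian statements are made under the following assumption.

**Assumption 1.** *Under $\Pi$ the means are independent and lie in a bounded interval $(\alpha,\beta)\subseteq\mathrm J$. The mean $\mu_a$ has distribution function $H_a$ and a density $f_a$ that is continuous and positive on $[\alpha,\beta]$. Either $[\alpha,\beta]\subset\mathrm J$, or the arms are Bernoulli.*

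We use two standard facts. The first is the Chernoff bound
$$
\mathbb P_x(|\hat\mu_{a,n}-x|>\varepsilon)\le2e^{-cn\varepsilon^2},\qquad 0<\varepsilon\le1.\tag{2}
$$
It holds uniformly for $x$ in a compact subset of $\mathrm J$, and for all $x$ in the Bernoulli case. Given $\boldsymbol\mu$ and $\varepsilon$, let $L_\varepsilon$ be the least integer $n\ge2$ such that every empirical mean based on at least $\log^2n$ rewards is within $\varepsilon$ of its true mean. By (2), $\mathbb P_{\boldsymbol\mu}(L_\varepsilon>n)=O(e^{-c\log^2n})$, so $\mathbb E_{\boldsymbol\mu}[L_\varepsilon]<\infty$.

The second is a change of distribution. If an event $E$ depends only on the first $n$ rewards of one arm and on independent randomization, then
$$
\mathbb P_x(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_y(E)\ge\tfrac14e^{-2n\,d(x,y)}.\tag{3}
$$
Indeed, the data-processing inequality gives $n\,d(x,y)\ge\mathbb P_x(E)\log(1/\mathbb P_y(E))-\log2$ (see, e.g., [7]).

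### 2.2 Clock-free index policies and their checkpoints

Each arm carries a private random seed $\xi_a$. The seeds are independent of each other, of the means and of the rewards.

**Definition 2.** *A clock-free index policy is given by measurable functions $\phi_{a,n}$, $n\ge0$, with values in $[-\infty,\infty]$. With $I_a(n)=\phi_{a,n}(Y_{a,1},\dots,Y_{a,n},\xi_a)$, it draws in round $t+1$ the smallest $a$ that maximizes $I_a(N_a(t))$.*

The functions may depend on $K$, on the exponential family and on the prior. Under such a policy, an arm whose index has fallen below some level waits until all other indices have done so too. This observation underlies classical proofs of the Gittins theorem [15, 14], and we use it in the following form.

**Definition 3.** *A checkpoint is a random vector $(\tau_1,\dots,\tau_K)$ with entries in $\mathbb N\cup\{\infty\}$ such that:*

- *the event $\{\tau_a\le n\}$ is determined by $\xi_a,Y_{a,1},\dots,Y_{a,n}$;*
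- *for every $T$, either $N_a(T)\le\tau_a$ for all $a$, or $N_a(T)\ge\tau_a$ for all $a$.*

Given $\boldsymbol\mu$, the $\tau_a$ are independent and the law of $\tau_a$ depends only on $\mu_a$. We may assume that $\xi_1$ contains a uniform variable which the policy ignores.

**Lemma 4.** *Consider a clock-free index policy.*

1. *For every distribution $Q$ on $\mathrm J$, $n\in\mathbb N$ and $p\in(0,1)$, there is a checkpoint with $\int\mathbb P_x(\tau_1\le n)\,dQ(x)=p$.*
2. *Let $a\ne b$, let $u,v\ge0$ be real and let $T\ge u+v$ be an integer. For any checkpoint, $\tau_a\le u$ and $\tau_b\ge v$ imply $T-N_a(T)\ge v$.*

**Proof.** Let $M=\min_{k\le n}I_1(k)$. Choose $\ell$ with $\mathbb P(M<\ell)\le p\le\mathbb P(M\le\ell)$ when $\mu_1\sim Q$. For $b\ne1$ put $\tau_b=\inf\{k:I_b(k)\le\ell\}$. Let $\tau_1$ be either $\inf\{k:I_1(k)\le\ell\}$ or $\inf\{k:I_1(k)<\ell\}$, according to a coin whose bias makes $\mathbb P(\tau_1\le n)=p$. Since arm 1 wins ties, in both cases an arm with $N_i<\tau_i$ is preferred to any arm with $N_{i'}=\tau_{i'}$. Hence no count passes its $\tau_i$ before all counts have reached theirs. This proves the first statement.

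For the second, either $N_a(T)\le\tau_a\le u$ or $N_b(T)\ge\tau_b\ge v$. ∎

In particular, if $a$ is the unique best arm, $b\ne a$ and $u+v\le T$, then
$$
\mathrm R_{\boldsymbol\mu}(T)\ge(\mu^*-\mu^{**})\;v\;\mathbb P_{\mu_a}(\tau_a\le u)\;\mathbb P_{\mu_b}(\tau_b\ge v).\tag{4}
$$

### 2.3 The super-logarithm

Time will be measured with the generalized logarithm of [6], defined by
$$\sigma(t)=t\quad(0\le t\le1),\qquad\sigma(t)=1+\sigma(\log t)\quad(t\ge1).$$
The product $\Lambda$, familiar from unbounded search [3], is formally given by $\Lambda=1$ on $[1,e]$ and $\Lambda(t)=\log t\cdot\Lambda(\log t)$ for $t\ge e$. The following properties are checked in Appendix A.

**Lemma 5.**

1. *$\sigma$ is an increasing $C^1$ bijection of $[0,\infty)$, and $\sigma'(t)=1/(t\Lambda(t))$ for $t\ge1$.*
2. *For $e\le t\le t'$, one has $1\le\Lambda(t')/\Lambda(t)\le(\log t'/\log t)^2$ and $\log t\le\Lambda(t)\le\log^2t$.*
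3. *For each $p>0$, as $t\to\infty$, the differences $\sigma(t)-\sigma(t^p)$, $\sigma(t)-\sigma((\log t)^p)$ and $\sigma(t)-\sigma((\log\log t)^p)$ tend to $0$, $1$ and $2$ respectively.*

## 3 Staged Greedy and the optimal clock-free Bayes risk

### 3.1 Algorithm and main result

Let $F$ be a distribution function on $\mathbb R$ with a continuous positive density, and let $\delta>0$. *Staged Greedy* is the clock-free policy with index
$$
I_a(n)=F(\hat\mu_{a,n})-S_a(n),\qquad S_a(n)=\Big\lfloor\frac{\sigma(n)}{\delta}-2F(\hat\mu_{a,n})\Big\rfloor.\tag{5}
$$
We call $S_a(n)$ the *stage* of the arm. Since $0<F<1$, the policy draws the empirically best arm among those in the lowest stage.

The prior enters through the function
$$
w(x)=\sum_{a\ne b}f_a(x)f_b(x)\prod_{i\notin\{a,b\}}H_i(x),
$$
where the sum is over ordered pairs. This is the joint density of $(\mu^*,\mu^{**})$ at the point $(x,x)$.

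**Theorem 6.** *Under Assumption 1, let*
$$C_\Pi=\frac{81\,\zeta(3)}{128}\Big(\int_\alpha^\beta w(x)^{1/3}dx\Big)^3.$$
*The infimum of*
$$\limsup_{T\to\infty}\frac{\Lambda(T)^3}{T}\,\mathcal R_\Pi(T)$$
*over all clock-free index policies equals $C_\Pi$. Over the uniformly efficient ones it equals $8C_\Pi$. Both infima are approached by Staged Greedy.*

For comparison, the constant in front of $\log^2T$ in [12] and [10, Section 4.3] can be written $\frac12\int w\,\mathrm V$, where $\mathrm V$ is the variance function of the family. Without a clock, the variance no longer matters. For $K$ Bernoulli arms with uniform priors, $w(x)=K(K-1)x^{K-2}$ and
$$C_\Pi=\frac{2187\,\zeta(3)}{128}\,\frac{K(K-1)}{(K+1)^3}.$$

Throughout the proof, $\kappa=2$ for unrestricted policies and $\kappa=1$ for uniformly efficient ones. We put $W=\int_\alpha^\beta w^{1/3}$ and
$$
c_0=\frac16\int_0^{1/2}\log^3\frac{1-z}{z}\,dz=\frac12\int_0^\infty\frac{u^2\,du}{1+e^u}=\frac34\zeta(3).\tag{6}
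$$
In both cases the value claimed by the theorem is $27c_0W^3/(4\kappa^3)$.

### 3.2 Where the constant comes from

An arm with empirical mean $x$ enters stage $j$ when its count reaches
$$t_j(x)=\sigma^{-1}\big(\delta(j+2F(x))\big).$$
The rest of this subsection is informal and is not used in the proofs.

The slope of $\log t_j$ has order $\Lambda(t_j)$. So the means $x$ for which $t_j(x)$ is comparable to $T$ form a window of width about $1/\Lambda(T)$. The two best arms fall in this window with probability about $\Lambda(T)^{-2}$, and the regret is then about $T/\Lambda(T)$. This explains the cube.

Steeper boundaries would narrow the window, but an arm cannot be kept waiting for $T$ rounds on too little evidence. About $\log\log T$ rewards are needed to make the error probability smaller than $\Lambda(T)^{-3}$, and about $\log T$ for uniform efficiency. On the scale $\sigma$, the counts can therefore be spread over a length of at most $\kappa$. If a boundary takes up a length $\ell$, successive boundaries can be $\kappa-\ell$ apart. On average $\ell/(\kappa-\ell)$ of them are then active at a given time, each at a cost proportional to $\ell^{-3}$. The total is smallest at $\ell=2\kappa/3$, which explains the factor 2 in (5).

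### 3.3 Analysis of Staged Greedy

**Proposition 7.** *Under Assumption 1, Staged Greedy with $\delta<2/3$ satisfies*
$$
\limsup_{T\to\infty}\frac{\Lambda(T)^3}{T}\mathcal R_\Pi(T)\le\frac{c_0}{4\delta^3}\max_{x\in[\alpha,\beta]}\frac{w(x)}{F'(x)^3},\qquad\sup_{\boldsymbol\mu\in(\alpha,\beta)^K}\mathrm R_{\boldsymbol\mu}(T)=O\Big(\frac T{\Lambda(T)}\Big).
$$
*If $\delta<1/3$, it is uniformly efficient.*

The upper bounds of Theorem 6 follow. Take $F'=(w^{1/3}+\varepsilon)/(W+\varepsilon(\beta-\alpha)+\varepsilon)$ on $[\alpha,\beta]$, extend it to a continuous positive probability density on $\mathbb R$, and let $\varepsilon\downarrow0$ and $\delta\uparrow\kappa/3$.

**Proof.** Suppose arm $b$ is drawn when $N_b=n$ and $N_a=m$. Then $S_b(n)\le S_a(m)$, which gives
$$
\sigma(m)\ge\sigma(n)-\delta-2\delta\big(F(\hat\mu_{b,n})-F(\hat\mu_{a,m})\big)\ge\sigma(n)-3\delta.\tag{7}
$$
If moreover $\hat\mu_{a,m}>\hat\mu_{b,n}$, then $S_b(n)<S_a(m)$. With $j=S_a(m)$ this gives
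$$
n<t_j(\hat\mu_{b,n})\qquad\text{and}\qquad m\ge t_j(\hat\mu_{a,m}).\tag{8}
$$

*A pathwise bound.* Let $T$ be large. The error terms below are uniform over $\boldsymbol\mu\in(\alpha,\beta)^K$. Put $\eta=(\log T)^{-7}$ and $\eta'=(\log T)^{-8}$, so that $\eta=o(\Lambda(T)^{-3})$. Let $G$ be the event that $|\hat\mu_{i,k}-\mu_i|\le k^{-1/4}$ for all arms $i$ and all $k\ge(\log\log T)^4$. By (2), $\mathbb P_{\boldsymbol\mu}(G^c)=o(\eta)$.

Let $a$ be a best arm. The event $G^c$, the arms $b$ with $\mu_a-\mu_b<\eta$, and the arms $b$ with $N_b(T)-1<\eta T$ together contribute $O(\eta T)$ to the regret.

On $G$, consider any remaining arm $b$. Let $n=N_b(T)-1$ and $m$ be the counts of $b$ and $a$ just before the last draw of $b$. Then $n+m\le T$ and $\sigma(n)=\sigma(T)-o(1)$. Since $3\delta<2$, the outer inequality in (7) and Lemma 5 give $m\ge(\log\log T)^4$. Hence $F(\hat\mu_{b,n})-F(\hat\mu_{a,m})\le o(1)$. The first inequality in (7) now gives $\sigma(m)\ge\sigma(T)-\delta-o(1)$, so $m\ge(\log T)^{32}$.

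Both empirical means are therefore within $\eta'$ of the true means. With $x=\mu_a-\eta'$ and $y=\mu_b+\eta'$, we have $\hat\mu_{b,n}\le y<x\le\hat\mu_{a,m}$ and $\mu_a-\mu_b=(1+o(1))(x-y)$. By (8), for some integer $j$,
$$
\eta T\le N_b(T)-1\le\min\big(t_j(y),\,T-t_j(x)\big).\tag{9}
$$
In particular $x$ and $y$ both belong to the interval
$$U_j=\{z\in[\alpha,\beta]:\ \sigma(\eta T)\le\delta(j+2F(z))\le\sigma(T)\}.$$

As $\sigma(T)-\sigma(\eta T)\to0$, these intervals have length $o(1)$. As $2(F(\beta)-F(\alpha))<2$, at most two of them are nonempty. Pick a point $z_j$ in each nonempty one. By Lemma 5, for $z\in U_j$,
$$
\frac{d}{dz}\log t_j(z)=2\delta F'(z)\Lambda(t_j(z))=(1+o(1))\lambda_j,\qquad\lambda_j=2\delta F'(z_j)\Lambda(T).\tag{10}
$$

*Worst-case regret.* By (9) and (10), $N_b(T)-1\le T\exp(-(1-o(1))\lambda_j(\mu_a-\mu_b))$. Thus $(\mu_a-\mu_b)N_b(T)=O(T/\Lambda(T))$.

*Bayes risk.* Sum over ordered pairs $(a,b)$ the density of $(\mu_a,\mu_b)$ on the event that $a$ is best. At a point $(r,r')$ with $r'<r$ the result is $\sum_{a\ne b}f_a(r)f_b(r')\prod_{i\ne a,b}H_i(r)$. When $x,y\in U_j$, this is at most $w(z_j)+o(1)$. Hence
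$$
\mathcal R_\Pi(T)\le O(\eta T)+\sum_j\big(w(z_j)+o(1)\big)\iint_{x,y\in U_j,\ y<x}(x-y)\min\big(t_j(y),T-t_j(x)\big)\,dx\,dy.
$$
Substitute $u=\log(T/t_j(x))$ and $v=\log(T/t_j(y))$. By (10), the double integral is at most
$$
(1+o(1))\frac{T}{\lambda_j^3}\iint_{0<u<v}(v-u)\min(e^{-v},1-e^{-u})\,du\,dv.
$$
The minimum is the length of the set of $z\in(0,1)$ with $u>-\log(1-z)$ and $v<-\log z$. Integrating first in $(u,v)$ shows that the last integral is the constant $c_0$ of (6). Summing over at most two values of $j$ gives the stated bound.

*Uniform efficiency.* Let $\delta<1/3$ and $\boldsymbol\mu\in\mathrm J^K$. Let $a$ be a best arm, $b$ a suboptimal one, and $\varepsilon=(\mu_a-\mu_b)/3$. Define $n$ and $m$ as above. By (7) and Lemma 5, there is a constant $n_0$ such that $n\ge n_0$ implies $m\ge\log^2n$. If also $n\ge L_\varepsilon$, both empirical means are $\varepsilon$-accurate, and (8) gives
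$$\sigma(n)\le\sigma(T)-g,\qquad g=2\delta\big(F(\mu_a-\varepsilon)-F(\mu_b+\varepsilon)\big)>0.$$
Therefore $\mathbb E_{\boldsymbol\mu}[N_b(T)]\le1+n_0+\mathbb E_{\boldsymbol\mu}[L_\varepsilon]+\sigma^{-1}(\sigma(T)-g)$. By Lemma 5 this is $o(T^p)$ for every $p>0$. ∎

### 3.4 The matching lower bound

Fix a clock-free index policy and a finite $C>\limsup_T\Lambda(T)^3\mathcal R_\Pi(T)/T$. We must show that $C\ge27c_0W^3/(4\kappa^3)$. The plan is to show that curves resembling the stage boundaries of Staged Greedy are present in every such policy, and then to add up their costs.

We first record when, and at which value of $\mu^*$, the risk is incurred. For $k\in\mathbb N$ let $T_k(s)=\sigma^{-1}(k+s)$. Define a measure on $\mathbb R\times[\alpha,\beta]$, carried by $\{s\ge1-k\}$, by
$$
\Gamma_k(ds\times B)=\frac{\Lambda(t)^3}{t}\Big(\int_{\{\mu^*\in B\}}\mathrm R_{\boldsymbol\mu}(\lceil t\rceil)\,d\Pi(\boldsymbol\mu)\Big)ds,\qquad t=T_k(s).
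$$
On any bounded range of $s$, the first marginal of $\Gamma_k$ has density at most $C$ for large $k$. So a subsequence converges vaguely to a measure $\Gamma$ with
$$
\Gamma([s,s']\times[\alpha,\beta])\le C(s'-s)\qquad\text{for all }s\le s'.\tag{11}
$$
From now on $k$ runs along this subsequence. For compact sets $D$ we then have $\Gamma(D)\ge\limsup_k\Gamma_k(D)$.

Fix $\alpha'\in(\alpha,\beta)$ and put $\Phi(x)=\int_{\alpha'}^xw^{1/3}$. A *front* is a continuous nondecreasing function $\gamma:\mathbb R\to[\alpha',\beta]$ such that, for all $s<s'$,
$$
\Gamma\big([s,s']\times[\gamma(s),\gamma(s')]\big)\ge c_0\,\frac{\big(\Phi(\gamma(s'))-\Phi(\gamma(s))\big)^3}{(s'-s)^2}.\tag{12}
$$
An interval $[u,v]$ is *crossed* if some front has $\gamma(u)=\alpha'$ and $\gamma(v)=\beta$. The probabilistic part of the argument is the next lemma, proved in Appendix B.

**Lemma 8.** *Every closed interval of length $\kappa$ is crossed.*

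Different fronts may overlap, so their costs cannot simply be added. We extract a family of disjoint ones, using the following form of Hölder's inequality:
$$
\sum_i\frac{x_i^3}{y_i^2}\ge\frac{(\sum_ix_i)^3}{(\sum_iy_i)^2}\qquad(x_i\ge0,\ y_i>0).\tag{13}
$$
By (11), $\Gamma$ gives no mass to a segment $\{s\}\times[\alpha,\beta]$. Fronts therefore have three properties.

(a) *The graph over $[u,v]$ of a front crossing $[u,v]$ has $\Gamma$-measure at least $c_0\Phi(\beta)^3/(v-u)^2$.* Apply (12) to the pieces of a fine subdivision of $[u,v]$ and add using (13). This bounds the measure of every neighborhood of the graph, and the graph is compact.

(b) *If two fronts agree at $s$, then following one up to $s$ and the other afterwards gives a front.* This also follows from (13).

(c) *The set of pairs $(u,v)$ such that $[u,v]$ is crossed is closed.* By (11) and (12), the functions $\Phi\circ\gamma$ are $(C/c_0)^{1/3}$-Lipschitz, so the Arzelà–Ascoli theorem applies. Inequality (12) passes to locally uniform limits, because the measure of a compact set is the infimum of the measures of its neighborhoods.

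By Lemma 8 and (c), each interval $[s,s+\kappa]$ contains a crossed interval of least length. Such an interval is minimal for inclusion among crossed intervals. To each minimal interval, attach the graph over it of one front that crosses it.

These graphs are pairwise disjoint. Indeed, two distinct minimal intervals can be written $[u,v]$ and $[u',v']$ with $u<u'$ and $v<v'$. If their graphs met, following the second front and then the first would show, by (b), that $[u',v]$ is crossed. This contradicts the minimality of $[u,v]$.

Fix $M>0$. Let $[u_i,v_i]$ be the minimal intervals of length $\ell_i\le\kappa$ contained in $[0,M+\kappa]$. By (a) and (11) there are finitely many. Every $s\in[0,M]$ lies in some $[v_i-\kappa,u_i]$, so $\sum_i(\kappa-\ell_i)\ge M$. Since $\ell^2(\kappa-\ell)\le4\kappa^3/27$,
$$
C(M+\kappa)\ge c_0\Phi(\beta)^3\sum_i\frac1{\ell_i^2}\ge\frac{27c_0\Phi(\beta)^3}{4\kappa^3}\sum_i(\kappa-\ell_i)\ge\frac{27c_0\Phi(\beta)^3}{4\kappa^3}\,M.
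$$
Let $M\to\infty$, and then $\alpha'\downarrow\alpha$, so that $\Phi(\beta)\to W$. This completes the proof of Theorem 6. ∎

## 4 The frequentist regret of clock-free indices

The two results of this section are proved in Appendix C.

### 4.1 A Bayesian description of the achievable rates

For a model with a unique best arm, define the *depth* of a policy as
$$\rho(\boldsymbol\mu)=\liminf_{T\to\infty}\big(\sigma(T)-\sigma(\mathrm R_{\boldsymbol\mu}(T))\big).$$
It counts, fractionally, how many logarithms separate the regret from $T$. Regret $(\log T)^p$ has depth 1, while $T^p$ and even $\exp(\sqrt{\log T})$ have depth 0. The function $\sigma^{-1}(\sigma(T)-\frac12)$, whose second iterate is $\log T$, has depth $\frac12$.

**Theorem 9.**

1. *For every uniformly efficient clock-free index policy there is a probability measure $\pi$ on $\mathrm J$ such that, in every model with a unique best arm,*
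$$\rho(\boldsymbol\mu)\le\pi([\mu^{**},\mu^*]).$$
2. *Conversely, let $\pi$ be an atomless probability measure on $\mathrm J$ that charges every open subinterval, with distribution function $F$. The policy with index $F(\hat\mu_{a,n})-\sigma(n)$ is uniformly efficient, and $\rho(\boldsymbol\mu)=\pi([\mu^{**},\mu^*])$ in every such model.*

So a clock-free policy has a single logarithm to distribute over the range of means, and $\pi$ describes how it is distributed. In particular, a uniformly efficient one cannot have polylogarithmic regret in two models whose intervals $[\mu^{**},\mu^*]$ are disjoint. This recovers the impossibility result of [9] in our setting. The principle that regret rates compose is due to that paper. What Theorem 9 adds is the exact budget, for each fixed $K\ge2$, and indices that meet it in all models at once.

### 4.2 Worst-case regret

For a known horizon, the MOSS index [1] is clock-free and has regret $O(\sqrt{KT})$ for bounded rewards. No single clock-free index comes close to this at all horizons.

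**Proposition 10.** *With $(\alpha,\beta)$ as in Assumption 1, every clock-free index policy satisfies*
$$\limsup_{T\to\infty}\frac{\Lambda(T)}{T}\sup_{\boldsymbol\mu\in(\alpha,\beta)^K}\mathrm R_{\boldsymbol\mu}(T)\ge\frac{\beta-\alpha}{100}.$$

By Proposition 7, Staged Greedy attains this order.

## 5 Conclusion

The presence of $t$ or $T$ in the usual indices accounts for almost all of their Bayesian performance. Without it, the best Bayes risk that can be guaranteed at all large horizons is $C_\Pi T/\Lambda(T)^3$ instead of a multiple of $\log^2T$. Frequentist and Bayesian goals also come into conflict, since uniform efficiency costs a factor of 8.

These results are asymptotic, and Staged Greedy is meant to establish the constant rather than for practical use. We have not determined whether the infima in Theorem 6 are attained, nor the exact constant in Proposition 10. It would also be interesting to know how rarely a clock can be consulted while keeping a Bayes risk of order $\log^2T$.

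## A Proof of Lemma 5

The first statement follows by differentiating the recursion for $\sigma$.

For the second, $\Lambda$ is continuous and nondecreasing, and $\Lambda(t)\ge\log t$. We claim that $\Lambda(u)/u$ is nonincreasing on $[1,\infty)$. It equals $1/u$ on $[1,e]$ and $(\log u)/u$ on $[e,e^e]$. Beyond $e^e$ it is the product of $(\log^2u)/u$, which decreases there, and $\Lambda(\log u)/\log u$. The claim follows by induction. Hence $\Lambda(t)/\log^2t=\Lambda(\log t)/\log t$ is nonincreasing for $t\ge e$, and it equals 1 at $t=e$.

Finally, $\sigma(t^p)-\sigma(t)=\sigma(\log\log t+\log p)-\sigma(\log\log t)\to0$, because $\sigma'\to0$. Applying this to $\log t$ and to $\log\log t$ gives the other two limits. ∎

## B Proof of Lemma 8

Fix $s_0\in\mathbb R$. For each large $k$, Lemma 4 provides a checkpoint $\tau^k$ such that the functions
$$p^k_{a,s}(x)=\mathbb P_x\big(\tau^k_a\le T_k(s)\big),\qquad s\ge s_0,\ x\in(\alpha,\beta),$$
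satisfy $\int_\alpha^\beta p^k_{1,s_0}=\alpha'-\alpha$. The maps $s\mapsto\alpha+\int_\alpha^\beta p^k_{1,s}$ are nondecreasing. By Helly's theorem, along a further subsequence they converge pointwise to a nondecreasing $\gamma:[s_0,\infty)\to[\alpha',\beta]$ with $\gamma(s_0)=\alpha'$. We show that $\gamma$ yields a front crossing $[s_0,s_0+\kappa]$.

### B.1 All arms share the threshold $\gamma(s)$

We claim that, for every arm $a$ and every $s\ge s_0$,
$$
p^k_{a,s}\longrightarrow\mathbf 1_{(\alpha,\gamma(s))}\qquad\text{in }L^1(\alpha,\beta).\tag{14}
$$
Apply (4) with $u=v=n=\lfloor T_k(s)\rfloor$. For $a\ne b$,
$$
\int\Big(\mu_a-\max_{i\ne a}\mu_i\Big)_+\,p^k_{a,s}(\mu_a)\big(1-p^k_{b,s}(\mu_b)\big)\,d\Pi(\boldsymbol\mu)\le\frac{\mathcal R_\Pi(2n)}{n}\longrightarrow0.
$$
Let $(p_1,\dots,p_K)$ be a weak $L^2$ limit point of $(p^k_{1,s},\dots,p^k_{K,s})$. Integrating out the other means leaves a bounded kernel in $(\mu_a,\mu_b)$, positive where $\mu_b<\mu_a$. Tensor products of weakly convergent sequences converge weakly. Hence $p_a(x)(1-p_b(y))=0$ for almost all $y<x$.

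Let $u_a$ be the essential supremum of the set $\{p_a>0\}$, or $\alpha$ if that set is null. Let $l_a$ be the essential infimum of $\{p_a<1\}$, or $\beta$ if that set is null. We always have $l_a\le u_a$, and we have just shown that $u_a\le l_b$ for $a\ne b$. So all these numbers coincide, and all the $p_a$ equal the indicator of one initial segment. Its endpoint is $\alpha+\int p_1=\gamma(s)$.

Thus each $p^k_{a,s}$ converges weakly to $\mathbf 1_{(\alpha,\gamma(s))}$. For functions with values in $[0,1]$, weak convergence to an indicator implies convergence in $L^1$. This proves (14).

### B.2 The threshold reaches $\beta$ in time $\kappa$

Suppose that $\gamma(s)<\beta$ for some $s>s_0+\kappa$. Put $n=\lfloor T_k(s_0)\rfloor$ and $T=\lfloor T_k(s)\rfloor$. By Lemma 5, $n=o(\log T)$ if $\kappa=1$, and $n=o(\log\log T)$ if $\kappa=2$.

Along a subsequence, (14) holds almost everywhere at both $s_0$ and $s$. Fix $x\in(\alpha,\alpha')$ with $\mathbb P_x(\tau_1^k\le n)\to1$. Let $B\subset(\gamma(s),\beta)^K$ be a compact box of positive volume on which arm 1 is the unique best arm. By (3) and (4), for large $k$ and all $\boldsymbol\mu\in B$,
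$$
\mathrm R_{\boldsymbol\mu}(2T)\ge c\,T\,e^{-n/c}\,\big(1-p^k_{2,s}(\mu_2)\big).
$$

If $\kappa=1$, choose $\boldsymbol\mu\in B$ with $p^k_{2,s}(\mu_2)\to0$. Then $\mathrm R_{\boldsymbol\mu}(2T)\ge T^{1-o(1)}$, contrary to uniform efficiency.

If $\kappa=2$, integrating over $B$ gives $\mathcal R_\Pi(2T)\ge T(\log T)^{-o(1)}$, contrary to $C<\infty$.

Hence $\gamma(s)=\beta$ for all $s>s_0+\kappa$.

### B.3 The cost of moving the threshold

Let $s_0\le s<s'<s''$ with $x:=\gamma(s)<x':=\gamma(s')$. We omit the superscript $k$. For $a\ne b$ let
$$E_{ab}=\{\boldsymbol\mu:\ x<\mu_b<\mu_a<x',\ \ \mu_i<x\text{ for all }i\ne a,b\}.$$
These sets are disjoint. By Lemma 4, if $\tau_a\le(1-z)t$ and $\tau_b>zt$, then $zt\le\lceil t\rceil-N_a(\lceil t\rceil)$. So the set of such $z\in(0,\frac12)$ has length at most $(\lceil t\rceil-N_a(\lceil t\rceil))/t$. For $\boldsymbol\mu\in E_{ab}$ it follows that
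$$
\mathrm R_{\boldsymbol\mu}(\lceil t\rceil)\ge t\,(\mu_a-\mu_b)\int_0^{1/2}\mathbb P_{\mu_a}\big(\tau_a\le(1-z)t\big)\,\mathbb P_{\mu_b}(\tau_b>zt)\,dz.
$$

To integrate this over the means, note that for measurable $p,q:[x,x']\to[0,1]$,
$$
\iint(y-y')_+\,p(y)\,\big(1-q(y')\big)\,dy\,dy'\ge\frac16\Big(\int p-\int q\Big)_+^3.
$$
Indeed, the kernel is nondecreasing in $y$ and nonincreasing in $y'$. So the left side does not increase when $p$ and $q$ are replaced by indicators of initial segments with the same integrals, and for those there is equality.

Define
$$g_a(t)=\int_x^{x'}\mathbb P_y(\tau_a\le t)\,dy,\qquad w_{ab}=\Big(\min_{[x,x']}f_a\Big)\Big(\min_{[x,x']}f_b\Big)\prod_{i\ne a,b}H_i(x).$$
Put also $g_{ab}=(g_a+g_b)/2$ and $D_{ab}(z,t)=g_{ab}((1-z)t)-g_{ab}(zt)\ge0$. Then
$$
\begin{aligned}
\frac1t\int_{\{x\le\mu^*\le x'\}}\mathrm R_{\boldsymbol\mu}(\lceil t\rceil)\,d\Pi
&\ge\frac16\sum_{a\ne b}w_{ab}\int_0^{1/2}\big(g_a((1-z)t)-g_b(zt)\big)_+^3\,dz\\
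&\ge\frac16\sum_{a\ne b}w_{ab}\int_0^{1/2}D_{ab}(z,t)^3\,dz.
\end{aligned}
$$
The second inequality pairs $(a,b)$ with $(b,a)$, and uses $w_{ab}=w_{ba}$ and the convexity of $r\mapsto r_+^3$.

Write $t_0=T_k(s)$ and $t_2=T_k(s'')$. Since $\sigma'(t)=1/(t\Lambda(t))$, we obtain
$$
\Gamma_k([s,s'']\times[x,x'])\ge\frac16\sum_{a\ne b}w_{ab}\int_0^{1/2}\int_{t_0}^{t_2}D_{ab}(z,t)^3\Lambda(t)^2\,\frac{dt}t\,dz.
$$
As $\int_{t_0}^{t_2}dt/(t\Lambda(t))=s''-s$, Hölder's inequality gives
$$
\int_{t_0}^{t_2}D_{ab}^3\,\Lambda^2\,\frac{dt}t\ge\frac1{(s''-s)^2}\Big(\int_{t_0}^{t_2}D_{ab}\,\frac{dt}t\Big)^3.
$$
The last integral telescopes. Because $g_{ab}$ is nondecreasing,
$$
\int_{t_0}^{t_2}D_{ab}\frac{dt}t=\int_{zt_2}^{(1-z)t_2}g_{ab}\frac{dt}t-\int_{zt_0}^{(1-z)t_0}g_{ab}\frac{dt}t\ge\big(g_{ab}(zt_2)-g_{ab}(t_0)\big)\log\frac{1-z}z.
$$

For fixed $z$, Lemma 5 gives $zt_2\ge T_k(s')$ when $k$ is large. So (14) yields $g_{ab}(zt_2)\to x'-x$ and $g_{ab}(t_0)\to0$. Apply Fatou's lemma in $z$, use (6), and let $s''\downarrow s'$:
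$$
\Gamma([s,s']\times[x,x'])\ge c_0\Big(\sum_{a\ne b}w_{ab}\Big)\frac{(x'-x)^3}{(s'-s)^2}.\tag{15}
$$

Since $x\ge\alpha'$, the sum $\sum w_{ab}$ is bounded below by a positive constant. Comparing (15) with (11) shows that $\gamma$ is Lipschitz. In particular $\gamma(s_0+\kappa)=\beta$, by B.2.

Given $\varepsilon>0$, uniform continuity gives $(\sum w_{ab})(x'-x)^3\ge(1-\varepsilon)(\Phi(x')-\Phi(x))^3$ whenever $x'-x$ is small enough. Apply (15) on a fine subdivision of $[s,s']$, add using (13), and let $\varepsilon\to0$. This proves (12) for $s\ge s_0$. Extending $\gamma$ by the constant $\alpha'$ to the left of $s_0$ preserves (12), and gives a front crossing $[s_0,s_0+\kappa]$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 9

*First statement.* We show that models $\boldsymbol\mu^1,\dots,\boldsymbol\mu^k$ whose intervals $[\mu^{**},\mu^*]$ are pairwise disjoint satisfy
$$
\rho(\boldsymbol\mu^1)+\dots+\rho(\boldsymbol\mu^k)\le1.\tag{16}
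$$
Choose $x_0\in\mathrm J$ above all these intervals. For each $n$, take a checkpoint with $\mathbb P_{x_0}(\tau_1\le n)=\frac12$. Say that a pair $(a,x)$ *has lag* $r\ge0$ if, for all large $n$,
$$\mathbb P_x\big(\tau_a\le\sigma^{-1}(\sigma(n)-r)\big)\ge\tfrac12.$$
The pair $(1,x_0)$ has lag 0.

Suppose $a$ is the unique best arm of $\boldsymbol\mu$ and $(a,\mu_a)$ has lag $r$. Let $b\ne a$, and let $r'=0$ or $0<r'<\rho(\boldsymbol\mu)$. We claim that $(b,\mu_b)$ has lag $r+r'$. Put $u=\sigma^{-1}(\sigma(n)-r)$ and $v=\sigma^{-1}(\sigma(n)-r-r')\le u$. Then $\mathrm R_{\boldsymbol\mu}(\lceil2u\rceil)=o(v)$, by uniform efficiency if $r'=0$, and by the definition of $\rho$ and Lemma 5 otherwise. So (4) gives $\mathbb P_{\mu_b}(\tau_b\ge v)\to0$, which proves the claim.

Applying the claim once or twice with $r'=0$ transfers a lag from $(a,x)$ to any $(b,y)$ with $y<x$. We can therefore pass through the $k$ models in decreasing order of their intervals, adding up lags. If (16) fails, some pair $(2,x)$ has a lag larger than 1. Then $\mathbb P_x(\tau_2\le u)\ge\frac12$ for some $u=o(\log n)$. In a model where arm 2 has mean $y>x_0$ and all other arms have mean $x_0$, (3) and (4) give
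$$\mathrm R_{\boldsymbol\mu}(2n)\ge\tfrac18(y-x_0)\,n\,e^{-2u\,d(x,y)}=n^{1-o(1)}.$$
This contradicts uniform efficiency and proves (16).

For $x\in\mathrm J$, let $\Psi(x)$ be the supremum of the sums in (16) over families, possibly empty, whose intervals lie in $(-\infty,x]$. This function is nondecreasing with values in $[0,1]$. Moreover $\Psi(\mu^*)\ge\Psi(y)+\rho(\boldsymbol\mu)$ for every $y<\mu^{**}$ in $\mathrm J$. So its Stieltjes measure on $\mathrm J$ has total mass at most 1, and gives $[\mu^{**},\mu^*]$ mass at least $\rho(\boldsymbol\mu)$. Adding any missing mass produces $\pi$.

*Second statement.* Let $a$ be a best arm, $b$ a suboptimal one, and $0<\varepsilon<(\mu_a-\mu_b)/2$. If $b$ is drawn when $N_b=n$ and $N_a=m\le T$, then
$$\sigma(m)\ge\sigma(n)+F(\hat\mu_{a,m})-F(\hat\mu_{b,n}).$$
For $n\ge L_\varepsilon$ we have $F(\hat\mu_{b,n})\le F(\mu_b+\varepsilon)<1$. If $n$ also exceeds a constant, Lemma 5 then gives $m\ge\log^2n$. In that case $\hat\mu_{a,m}\ge\mu_a-\varepsilon$, and so $\sigma(n)\le\sigma(T)-g$ with $g=F(\mu_a-\varepsilon)-F(\mu_b+\varepsilon)>0$. Hence
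$$\mathbb E_{\boldsymbol\mu}[N_b(T)]\le\sigma^{-1}(\sigma(T)-g)+O(1).$$
This proves uniform efficiency. Letting $\varepsilon\to0$, it also gives $\rho(\boldsymbol\mu)\ge\pi([\mu^{**},\mu^*])$ in every model with a unique best arm.

Suppose this inequality were strict for some $\boldsymbol\mu$. Add two models whose intervals lie on either side of $[\mu^{**},\mu^*]$ and carry nearly all the remaining mass of $\pi$. The three models would violate (16). ∎

### C.2 Proof of Proposition 10

Let $\varepsilon=(\beta-\alpha)/100$. Suppose that $\mathrm R_{\boldsymbol\mu}(T)\le\varepsilon T/\Lambda(T)$ for all large $T$, uniformly over $\boldsymbol\mu\in(\alpha,\beta)^K$. Let $x_0=(\alpha+\beta)/2$. For large $k$, take a checkpoint with $\mathbb P_{x_0}(\tau_1\le2^k)=\frac12$. Choose $l$ such that $k-l$ is odd and $2^l$ is within a factor 4 of $\sqrt{\log k}$.

Put $\Delta_i=16\varepsilon/\Lambda(2^{i+1})$. By Lemma 5,
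$$
\sum_{i=l+1}^k\Delta_i\le\frac{16\varepsilon}{\log2}\big(\sigma(2^k)-\sigma(2^l)\big)=\frac{32\varepsilon}{\log2}+o(1)\le0.47(\beta-\alpha).
$$

Suppose $\mathbb P_x(\tau_a\le2^i)\ge\frac12$. Consider the model in which arm $a$ has mean $x$ and all other arms have mean $x-\Delta_i$. Applying (4) with $T=2^{i+1}$, $u=2^i$ and $v=2^{i-1}$ gives, for $b\ne a$,
$$\mathbb P_{x-\Delta_i}(\tau_b\ge2^{i-1})\le\frac{8\varepsilon}{\Delta_i\Lambda(2^{i+1})}=\frac12.$$
Start from $(a,x)=(1,x_0)$ and iterate for $i=k,\dots,l+1$, alternating between arms 1 and 2. The means stay in $[\alpha+0.03(\beta-\alpha),x_0]$, and we end with some $x$ in this interval such that $\mathbb P_x(\tau_2\le2^l)\ge\frac12$.

Now let arm 2 have mean $(x_0+\beta)/2$ and all other arms have mean $x_0$. By (3) and (4),
$$\mathrm R_{\boldsymbol\mu}(2^{k+1})\ge c\,2^k\,e^{-2^l/c}=2^k\,k^{-o(1)}.$$
This contradicts the assumed bound, which is $O(2^k/k)$. ∎
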